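# A SHORT PROOF OF THE LOCAL QUADRATIC CONVERGENCE OF TWO STEFFENSEN-BASED METHODS FOR UNCONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afzalinejad proposed two Steffensen-based minimization methods that need no second derivatives. For a $C^3$ objective, both converge at least quadratically near a nondegenerate stationary point, provided that their difference matrices have uniformly bounded inverses. Results of this kind are usually proved by estimating the Hessian approximation error and the Newton remainder separately. In this paper, both theorems are obtained from one observation: the map that performs a step has the same value at all points used to build the matrix of that step. Rolle's theorem and the mean value theorem then give the quadratic rate, with an explicit constant and radius and without Taylor expansions. An example in two variables shows that the order can be exactly two for both methods.

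**Mathematics Subject Classification.** 65K10, 90C53, 65H10.

**Keywords.** Unconstrained optimization, Steffensen's method, quadratic convergence, Rolle's theorem.

## 1. Introduction

We are concerned with the problem

$$\min_{\mathbf x\in\mathbb R^n} f(\mathbf x),\tag{1.1}$$

where $f\in C^3(\mathbb R^n)$ has gradient $\mathbf g$ and Hessian $H$. Newton's method seeks a zero $\mathbf x^*$ of $\mathbf g$ and evaluates $H$ at every step. Methods of Steffensen type use instead

$$\mathbf x_{k+1}=\mathbf x_k-L^{-1}\mathbf g(\mathbf x_k),$$

where $L$ is a matrix of difference quotients of $\mathbf g$ whose increments shrink with $\mathbf g(\mathbf x_k)$. Afzalinejad [1] introduced two such methods, called A and B. The main theorem of that paper, Theorem 2.1, states that Method A converges at least quadratically if $H(\mathbf x^*)$ is nonsingular, the matrices have uniformly bounded inverses, and some iterate is close enough to $\mathbf x^*$. Its Theorem 2.2 states the same for Method B.

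The proofs in [1] follow the classical analysis of Newton's method with finite differences (see [2, Thm. 5.4.1] and [4, Sect. 11.2]). The shortest form of that analysis known to us writes, with $\epsilon_k=\mathbf x_k-\mathbf x^*$,

$$L\epsilon_{k+1}=\big(L-H(\mathbf x_k)\big)\epsilon_k+\big(H(\mathbf x_k)\epsilon_k-\mathbf g(\mathbf x_k)\big).\tag{1.2}$$

It then needs a bound on the second-order Taylor remainder of $\mathbf g$ [2, Lem. 4.1.12] and a bound on the matrix error $L-H(\mathbf x_k)$ [2, Lem. 4.2.1].

For one variable, Sidi [6] simplified the analysis of Steffensen's method by using the error formula for linear interpolation, which is a classical consequence of Rolle's theorem. That work is the closest in spirit to ours. Its usual counterpart in several variables is the theory of divided difference operators [3, 5], which satisfy the secant equation $L\mathbf h=\mathbf g(\mathbf x+\mathbf h)-\mathbf g(\mathbf x)$. The matrices of [1] need not satisfy this equation (see Section 4).

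In this paper, Rolle's theorem is applied in each coordinate direction to the map $T(\mathbf z)=\mathbf z-L^{-1}\mathbf g(\mathbf z)$. It shows that every first partial derivative of every component of $T$ vanishes somewhere near $\mathbf x_k$. The resulting bound on these derivatives replaces the splitting (1.2) and both of its lemmas. The ingredients are classical: $T$ is the map of the parallel-chord method, and secant-type methods have long been interpreted through affine interpolation [4, Ch. 7]. The contribution is the short proof obtained by combining them.

Section 2 contains the complete proof for both methods. Section 3 comments on the hypotheses, Section 4 examines an exactly solvable example, and Section 5 concludes.

## 2. A new proof for the two methods

Throughout, $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. The order of convergence does not depend on this choice. Let $\mathbf g(\mathbf x^*)=\mathbf 0$ and write $r_k=\|\mathbf x_k-\mathbf x^*\|$.

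Since $f\in C^3$, the maps $\mathbf g,\partial_1\mathbf g,\dots,\partial_n\mathbf g$ have a common Lipschitz constant $\lambda\ge1$ on the closed unit ball $U$ centered at $\mathbf x^*$. Given a number $M\ge1$, which will bound the inverse matrices, put

$$a=M\lambda,\qquad C=na(1+a).\tag{2.1}$$

For $\mathbf x,\mathbf h\in\mathbb R^n$, let $D(\mathbf x,\mathbf h)$ be the matrix with columns

$$D(\mathbf x,\mathbf h)\,\mathbf e_j=\frac{\mathbf g(\mathbf x+h_j\mathbf e_j)-\mathbf g(\mathbf x)}{h_j},\qquad j=1,\dots,n,\tag{2.2}$$

where $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis. The formulas in [1] presuppose that $h_j\ne0$. We also allow $h_j=0$, in which case the column is its limiting value $\partial_j\mathbf g(\mathbf x)$.

### 2.1. Method A: An application of Rolle's theorem

The idea is already visible for a single variable. If $l\neq0$ is the slope of the chord of $g$ between $x_k$ and $x_k+h$, then $T(z)=z-g(z)/l$ has equal values at these two points. Hence $T'$ vanishes between them and is small nearby. Since $T$ fixes $x^*$ and sends $x_k$ to $x_{k+1}$, the error is multiplied by a small factor.

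For $n$ variables, Method A [1, Eqs. (2.3) and (2.4)] starts from a point $\mathbf x_0$ and a matrix $L_0$, and sets

$$L_{k+1}=D\big(\mathbf x_k,-L_k^{-1}\mathbf g(\mathbf x_k)\big),\qquad \mathbf x_{k+1}=\mathbf x_k-L_{k+1}^{-1}\mathbf g(\mathbf x_k),\qquad k=0,1,\dots\tag{2.3}$$

The following is Theorem 2.1 of [1], with the required closeness made explicit. The assumption in [1] that $H(\mathbf x^*)$ is nonsingular will not be used.

**Theorem 2.1.** *Let $f\in C^3$ and $\mathbf g(\mathbf x^*)=\mathbf 0$. Assume that every $L_k$ in (2.3) is nonsingular with $\|L_k^{-1}\|\le M$, and let $C$ be given by (2.1). If $r_m<1/C$ for some $m$, then $\mathbf x_k\to\mathbf x^*$ and*

$$r_{k+1}\le Cr_k^2\qquad\text{for all }k\ge m.$$

*Proof.* Fix $k$ with $Cr_k<1$. The increment $\mathbf h=-L_k^{-1}\mathbf g(\mathbf x_k)$ satisfies

$$\|\mathbf h\|\le M\|\mathbf g(\mathbf x_k)-\mathbf g(\mathbf x^*)\|\le ar_k .$$

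As $(1+a)r_k\le Cr_k<1$, the segments used below lie in $U$.

Let $T(\mathbf z)=\mathbf z-L_{k+1}^{-1}\mathbf g(\mathbf z)$, so that $T(\mathbf x^*)=\mathbf x^*$ and $T(\mathbf x_k)=\mathbf x_{k+1}$. By (2.2) we have $\mathbf g(\mathbf x_k+h_j\mathbf e_j)=\mathbf g(\mathbf x_k)+h_jL_{k+1}\mathbf e_j$, that is,

$$T(\mathbf x_k+h_j\mathbf e_j)=T(\mathbf x_k),\qquad j=1,\dots,n.\tag{2.4}$$

By Rolle's theorem, for each $i$ and $j$ the function $\partial_jT_i$ has a zero on the segment $[\mathbf x_k,\mathbf x_k+h_j\mathbf e_j]$. (If $h_j=0$, it vanishes at $\mathbf x_k$ because $L_{k+1}\mathbf e_j=\partial_j\mathbf g(\mathbf x_k)$.) Every point of $[\mathbf x^*,\mathbf x_k]$ is within $(1+a)r_k$ of this zero, and $\partial_jT=\mathbf e_j-L_{k+1}^{-1}\partial_j\mathbf g$ is $a$-Lipschitz on $U$. Therefore

$$|\partial_jT_i|\le a(1+a)r_k\qquad\text{on }[\mathbf x^*,\mathbf x_k].\tag{2.5}$$

The mean value theorem, applied to each $T_i$ on this segment, gives

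$$r_{k+1}=\max_i|T_i(\mathbf x_k)-T_i(\mathbf x^*)|\le n\cdot a(1+a)r_k\cdot r_k=Cr_k^2.\tag{2.6}$$

Thus $Cr_{k+1}\le(Cr_k)^2<1$. By induction, (2.6) holds for all $k\ge m$, and $Cr_k\le(Cr_m)^{2^{k-m}}\to0$. $\square$

### 2.2. Method B: The same proof for the two-point method

In the notation (2.2), Method B [1, Eqs. (2.8) and (2.9)] reads

$$\begin{aligned}W_{k+1}&=D\big(\mathbf x_k,\mathbf g(\mathbf x_k)\big),&\qquad \mathbf y_k&=\mathbf x_k-W_{k+1}^{-1}\mathbf g(\mathbf x_k),\\ B_{k+1}&=D(\mathbf x_k,\mathbf y_k-\mathbf x_k),&\mathbf x_{k+1}&=\mathbf x_k-B_{k+1}^{-1}\mathbf g(\mathbf x_k).\end{aligned}\tag{2.7}$$

Theorem 2.2 of [1] requires no further estimate.

**Theorem 2.2.** *Let $f\in C^3$ and $\mathbf g(\mathbf x^*)=\mathbf 0$. Assume that all $W_k$ and $B_k$ in (2.7) are nonsingular with $\|W_k^{-1}\|,\|B_k^{-1}\|\le M$, and let $C$ be given by (2.1). If $r_m<1/C$ for some $m$, then $\mathbf x_k\to\mathbf x^*$ and $r_{k+1}\le Cr_k^2$ for all $k\ge m$.*

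*Proof.* We have $B_{k+1}=D\big(\mathbf x_k,-W_{k+1}^{-1}\mathbf g(\mathbf x_k)\big)$. The preceding proof therefore applies word for word, with $W_{k+1}$ in place of $L_k$ and $B_{k+1}$ in place of $L_{k+1}$. $\square$

## 3. Some remarks on the hypotheses

The proofs above do not depend on the following remarks.

(1) Smoothness enters only through $\lambda$. It is enough that $f\in C^2$ with a locally Lipschitz Hessian. The symmetry of $H$ is never used, so the proof also applies to a system $\mathbf g(\mathbf x)=\mathbf 0$ with a locally Lipschitz Jacobian.

(2) The nonsingularity of $H(\mathbf x^*)$ follows from the other hypotheses. Indeed, (2.5) at $\mathbf x^*$ gives $\|I-L_{m+1}^{-1}H(\mathbf x^*)\|\le Cr_m<1$, so $H(\mathbf x^*)$ has trivial kernel. The same holds with $B_{m+1}$ for Method B.

(3) Conversely, if $H(\mathbf x^*)$ is nonsingular, the assumptions on the matrices hold automatically for a good starting point. This is discussed informally in [1] for a positive definite Hessian, and the standard perturbation argument [2, 4] proves it as follows.

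Choose $M\ge\max\{1,2\|H(\mathbf x^*)^{-1}\|\}$. For Method A, let $L_0$ be nonsingular and take also $M\ge\|L_0^{-1}\|$. Suppose that $Cr_k<1$ and $\|\mathbf h\|\le ar_k$, and put $D=D(\mathbf x_k,\mathbf h)$. By the mean value theorem, $D_{ij}$ is a value of $\partial_jg_i$ at a point within $(1+a)r_k$ of $\mathbf x^*$. Hence

$$\|D-H(\mathbf x^*)\|\le n\lambda(1+a)r_k=\frac{Cr_k}{M}<\frac1M .$$

It follows that $\|D\mathbf v\|\ge(2/M-1/M)\|\mathbf v\|$ for every $\mathbf v$. So $D$ is nonsingular and $\|D^{-1}\|\le M$.

For Method A, this passes the bound from $L_k^{-1}$ to $L_{k+1}^{-1}$. For Method B, it applies first to $W_{k+1}$, since $\|\mathbf g(\mathbf x_k)\|\le\lambda r_k\le ar_k$, and then to $B_{k+1}$. The estimate (2.6) uses only the two matrices of the current step, and it gives $Cr_{k+1}<1$. By induction, both methods are well defined, with the convention following (2.2), and converge at least quadratically whenever $r_0<1/C$.

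## 4. Examination of an exact example

For one variable, [1] obtains third order for Method B. In two variables, neither theorem can be improved beyond second order. A similar loss of order for other methods is reported in [3]. Take

$$f(x_1,x_2)=\tfrac12(x_1^2+x_2^2)+\tfrac12x_1x_2(x_1+x_2)-\tfrac16(x_1^3+x_2^3),$$

which has the local minimizer $\mathbf x^*=\mathbf 0$ with $H(\mathbf 0)=I$. Here

$$g_1=x_1+x_1x_2+\tfrac12(x_2^2-x_1^2),\qquad g_2=x_2+x_1x_2+\tfrac12(x_1^2-x_2^2).$$

With $\mathbf u=(1,1)^t$, substitution gives

$$\mathbf g(t\mathbf u)=(t+t^2)\mathbf u,\qquad D(t\mathbf u,s\mathbf u)=\begin{pmatrix}1-s/2&2t+s/2\\2t+s/2&1-s/2\end{pmatrix}.\tag{4.1}$$

This symmetric matrix has the eigenvalue $1+2t$ on $\mathbf u$, whatever the value of $s$. Its other eigenvalue is $1-2t-s$. Both are at least $5/9$ when $0<t\le1/9$ and $|s|\le2t$.

Start either method at $\mathbf x_0=t_0\mathbf u$ with $0<t_0\le1/9$, taking $L_0=H(\mathbf x_0)=D(\mathbf x_0,\mathbf 0)$ in Method A. By induction, $\mathbf x_k=t_k\mathbf u$, every increment in step $k$ has the form $s\mathbf u$ with $0<|s|\le t_k+t_k^2\le2t_k$, and

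$$t_{k+1}=t_k-\frac{t_k+t_k^2}{1+2t_k}=\frac{t_k^2}{1+2t_k}\in(0,t_k/9).$$

The inverse matrices are therefore uniformly bounded, $r_k=t_k\to0$, and $r_{k+1}/r_k^2\to1$. Both methods have order exactly two from starting points arbitrarily close to $\mathbf x^*$. For $t_0=1/9$, the errors are $1/9,\ 1/99,\ 1/9999,\ 1/99999999,\dots$

The example also shows the failure of the secant equation. By (4.1), $D(\mathbf 0,s\mathbf u)\,s\mathbf u=s\mathbf u$, whereas $\mathbf g(s\mathbf u)-\mathbf g(\mathbf 0)=(s+s^2)\mathbf u$.

## 5. Conclusion

The two convergence theorems of [1] have been proved under their original hypotheses by one argument, which rests on the identity (2.4), Rolle's theorem and the mean value theorem. It shares with the classical proof only the bound on the increments and the final induction. The Taylor remainder, the separate estimate of the Hessian approximation and their recombination are replaced by the single bound (2.5). One explicit constant $C$ gives both the rate and the radius $1/C$, and the exponent two cannot be increased in general.

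## References

[1] M. Afzalinejad, Rapidly convergent Steffensen-based methods for unconstrained optimization. *RAIRO-Oper. Res.* **53** (2019) 657–666.

[2] J.E. Dennis, Jr. and R.B. Schnabel, Numerical Methods for Unconstrained Optimization and Nonlinear Equations. Prentice-Hall, Englewood Cliffs (1983).

[3] M. Grau-Sánchez, M. Noguera and S. Amat, On the approximation of derivatives using divided difference operators preserving the local convergence order of iterative methods. arXiv:1110.2281 (2011).

[4] J.M. Ortega and W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York (1970).

[5] F.A. Potra and V. Pták, Nondiscrete Induction and Iterative Processes. Pitman, Boston (1984).

[6] A. Sidi, Unified treatment of regula falsi, Newton–Raphson, secant, and Steffensen methods for nonlinear equations. *J. Online Math. Appl.* **6** (2006).
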